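# The Complexity of Solving a Nonlinear System or Finding a Point of Local Infeasibility

Claude

*Autonomous unpublished manuscript*

**Abstract** We are given a square system of quadratic equations, a starting point and a tolerance, all written in binary. The task is to find an approximate solution or else a reason for stopping, with residual no larger than at the start. It is PLS-complete if the reason must be an approximately stationary point of the Euclidean residual norm. It is complete for PLS ∩ PPADS if the reason is a nearly singular Jacobian, which is the backward error form of a point of local infeasibility. It is UEOPL-complete if a pair of points violating quantitative injectivity is also accepted. For square systems of degree seven, the last result holds with no restriction on the residual. Moreover, approximately solving such a system is complete for the promise version of UEOPL when its inverse Jacobian satisfies a given bound on the whole space.

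## 1 Introduction

We study a square system of polynomial equations

$$c(x)=0,\qquad c:\mathbb R^n\to\mathbb R^n, \tag{1.1}$$

with residual $h(x)=\|c(x)\|$ in the Euclidean norm. A practical method cannot always solve (1.1), so it must be allowed to stop for some other reason. Fletcher and Leyffer [8] distinguish two such reasons. One is a nonzero local minimum of a residual norm. The other is a *point of local infeasibility*, where the linearization

$$c(x)+c'(x)d=0 \tag{1.2}$$

is inconsistent. The first implies the second, and their filter method aims at the second without minimizing a fixed norm. In their example HIMMELBD, a pair of quadratic equations, the points of local infeasibility fill a curve.

We ask whether the second goal is really easier than the first. We also ask how hard (1.1) remains when there are no points of local infeasibility at all.

An instance consists of the rational coefficients of $c$, a rational starting point $x_0$ and a rational tolerance $\varepsilon>0$, all in binary. The degree is fixed. There are four kinds of answer.

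- **(A)** A point with $h(x)\le\varepsilon$.
- **(B)** A point with $\|c'(x)^Tc(x)\|\le\varepsilon h(x)$, that is, an approximately stationary point of $h$.
- **(C)** A point with $\sigma_{\min}(c'(x))\le\varepsilon$.
- **(D)** Two points $x\ne x'$ with $\|c(x)-c(x')\|\le\varepsilon\|x-x'\|$.

Answer (C) says that the data of (1.2) lie within distance $\varepsilon$ of the set of inconsistent systems. This is the sense in which we approximate local infeasibility.

For quadratic systems we require answers to lie in the level set $\mathcal L=\{x: h(x)\le h(x_0)\}$, as those of any descent method do. Otherwise (C) is usually trivial: if $c_1$ has a nonsingular Hessian, one linear solve finds a point where $\nabla c_1=0$. We prove the following classification.

| Square systems | Answers accepted | Complete for |
|---|---|---|
| quadratic | (A) or (B), in $\mathcal L$ | PLS |
| quadratic | (A) or (C), in $\mathcal L$ | SOPL = PLS ∩ PPADS |
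| quadratic | (A), (C) or (D), in $\mathcal L$ | UEOPL |
| degree 7 | (A), (C) or (D), anywhere | UEOPL |
| degree 7, satisfying (1.3) | (A) | PromiseUEOPL |

The last line assumes Hadamard's condition

$$\sigma_{\min}(c'(x))>\varepsilon\quad\text{for all }x\in\mathbb R^n. \tag{1.3}$$

By Hadamard's theorem [15], a $C^1$ map satisfying (1.3) is a diffeomorphism of $\mathbb R^n$, so $\|c(x)-c(x')\|\ge\varepsilon\|x-x'\|$. This is the classical setting for global convergence of the damped Newton method. Our result shows that even an algorithm that reads the coefficients cannot solve such systems in polynomial time, unless every problem in PromiseUEOPL can be so solved. That is impossible under the cryptographic assumptions of Bitansky, Paneth and Rosen [1].

The classes satisfy UEOPL ⊆ CLS ⊆ SOPL ⊆ PLS, and each inclusion is strict relative to an oracle [9, 10]. Thus, in the setting of the first two lines, local infeasibility is an easier goal than stationarity unless PLS ⊆ PPADS.

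The closest earlier work concerns minimization. Fearnley, Goldberg, Hollender and Savani showed that finding a Kuhn–Tucker point on a bounded polytope is CLS-complete [4], even for quadratic programs [5]; see also [3]. Hollender and Zampetakis [12] proved PLS-completeness for unconstrained stationary points, and our first line is an explicit quadratic counterpart of their theorem. Lower bounds such as those of Yudin and Gasnikov [16] count evaluations of $c$, and do not apply to algorithms that inspect its coefficients.

The class UEOPL (unique end of potential line) was introduced by Fearnley, Gordon, Mehta and Savani [6]. It contains the P-matrix linear complementarity problem, but the problems they proved complete are specified by circuits. We know of no earlier complete problem for UEOPL or SOPL whose input is just a list of polynomials.

The last two lines of the table need the most work, because the Jacobian must be regular even at points that encode no meaningful computation. Section 2 gives the upper bounds and Section 3 the matching reductions. Section 4 discusses what remains open.

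## 2 A Path Following Algorithm

We first state the complete problems that we use. A *layered graph* has levels $t=0,\dots,T$, where $T=2^m\ge2$, and nodes $1,\dots,U$ on each level. One Boolean circuit says which nodes are *marked*, and node 1 of level 0 is marked. Another gives a successor $S_t(u)\in\{1,\dots,U\}$ on the next level. A *sink* is a marked node that lies on level $T$ or has an unmarked successor. Up to relabelling and padding, the following facts are known.

1. Finding a sink is PLS-complete [14, 9].
2. Suppose that a predecessor circuit $P$ is also given, and that marked nodes with $P_{t+1}(S_t(u))\ne u$ also count as sinks. Finding a sink is then complete for SOPL = PLS ∩ PPADS [9].
3. Finding a sink (in the first sense) or two marked nodes on one level is UEOPL-complete. This is the problem UniqueForwardEOPL+1 of [6].

We call the graph *valid* if each level has exactly one marked node $u_t$, and $S_t(u_t)=u_{t+1}$ for $t<T$. Finding $u_T$ in a valid graph is the Sink-of-Verifiable-Line problem [1], which is complete for PromiseUEOPL [6, 13].

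The algorithm follows the Newton path $c(x)=(1-t/T)c(x_0)$. Rounding the iterates would allow several nearby points to represent the same point of the path. We avoid this by solving a piecewise linear approximation exactly.

**Lemma 1** *Fix the degree, and require answers to lie in $\mathcal L$. Finding (A) or (B) is in PLS. Finding (A) or (C) is in SOPL. Finding (A), (C) or (D) is in UEOPL, by a reduction that produces a valid graph when (1.3) holds.*

**Proof** We may take $x_0=0$ and $h(0)>\varepsilon$. Let $\bar h\ge h(0)$ be an integer. Nodes will be rational vectors of bounded length, written in lowest terms.

For the first statement, choose an integer $R>\bar h^2/\varepsilon^2$ and put $\Delta=R/T$. On level $t$, mark the points of a fine grid with $\|x\|\le2t\Delta$ and $h(x)^2\le h(0)^2-t\varepsilon^2\Delta$. No point is marked on level $T$. If a marked point satisfies neither (A) nor (B), then $\|\nabla h^2\|>2\varepsilon^2$. A steepest descent step of length $\Delta$, rounded to the grid, then gives a marked point on the next level, provided that $\Delta$ and the mesh are small enough. Polynomially many bits suffice for both. Thus every sink is an answer.

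For the other statements, let $\tilde c$ be the piecewise linear interpolant of $c$ on Freudenthal's triangulation with mesh $\mu\le1$. It can be evaluated exactly in polynomial time. Choose $L\ge1$, independent of $\mu$, so that on the ball of radius $4\bar h/\varepsilon+1$ we have $\|c''\|\le L$, and $c-\tilde c$ has supremum and Lipschitz constant at most $L\mu$. Then choose $T\ge16$ and $\mu$ with

$$\Delta:=\frac{4\bar h}{\varepsilon T}\le\min\Big(1,\frac{\varepsilon}{16L}\Big),\qquad L\mu\le\frac\varepsilon T .$$

Put $y_t=(1-t/T)c(0)$.

Suppose that $\tilde c(x)=y_t$, $\|x\|\le t\Delta$ and $\sigma_{\min}(c'(x))\ge\varepsilon/2$. On the ball of radius $\Delta$ about $x$, the map

$$z\mapsto z-c'(x)^{-1}\big(\tilde c(z)-y_{t\pm1}\big) \tag{2.1}$$

has Lipschitz constant at most $1/4$, and it moves $x$ by at most $\Delta/2$. Hence $\tilde c(z)=y_{t\pm1}$ has exactly one solution in that ball.

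This solution also solves a nonsingular linear system, given by a simplex that contains it. It is therefore rational, and its length has a polynomial bound $b$ known in advance. We can find it exactly in polynomial time by iterating (2.1) and using continued fractions.

On level $t$, mark the vectors of length at most $b$ with $\tilde c(x)=y_t$ and $\|x\|\le t\Delta$. Let $S$ and $P$ perform the computation just described, returning an arbitrary node if it fails. Marked points lie in $\mathcal L$, since for $t\ge1$ they have $h(x)\le(1-1/T)h(0)+\varepsilon/T$. Those on level $T$ satisfy (A).

If a marked point on a lower level does not satisfy (C), its successor is marked and has $\sigma_{\min}\ge\varepsilon/2$. By local uniqueness, $P$ returns to the original point. So every sink satisfies (A) or (C).

Two marked points on one level satisfy $\|c(x)-c(x')\|\le L\mu\|x-x'\|<\varepsilon\|x-x'\|$, which gives (D). Under (1.3), Hadamard's theorem excludes such a pair and (C) is impossible, so the graph is valid. *q.e.d.*

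## 3 A Completeness Proof

In this section the input is a layered graph. We call a quantity *moderate* if it has a bound $2^q$ that can be computed in polynomial time, with $q$ polynomial in the input length. A *small* number is the reciprocal of a moderate integer.

A $C^2$ map $f:\mathbb R^N\to\mathbb R^N$, with $N$ polynomially bounded, is *tame* if it has the following properties.

1. The map and its first two derivatives are uniformly moderate.
2. Its values can be computed to $k$ bits in time polynomial in $k$ and the input length.
3. For some moderate $R$ and each $i$, the value $f(x)$ is unchanged as $x_i$ ranges over $\{|x_i|\ge R\}$.

We first convert tame maps into polynomial systems. Put

$$p_i=\frac{x_i}{1+x_i^2},\qquad q_i=\frac1{1+x_i^2}. \tag{3.1}$$

A *circuit* is now a sequence of gates $z=\ell\ell'$, where $\ell$ and $\ell'$ are rational affine functions of $p$, $q$ and earlier gates. Its outputs are affine functions of the same quantities. The use of shifted grids below to hide errors in reading digits is a variant of the averaging device of [2].

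**Lemma 2** *Given a tame map $f$ and a small $\delta$, one can construct in polynomial time a circuit whose output is within $\delta$ of $f$ in the $C^1$ norm on $\mathbb R^N$. All its gate values are uniformly moderate.*

**Proof** We treat one component at a time. Write $x_i=\tan(\theta_i/2)$, so that $\sin\theta_i=2p_i$ and $\cos\theta_i=2q_i-1$. By property 3, the component becomes a function $G$ on the torus, with a moderate $C^2$ bound $B$. In this proof $C$ denotes absolute constants.

Let $\mu=2\pi/2^k$. We use $N+1$ cubic grids of mesh $\mu$. Grid $j$ is shifted in every coordinate by an angle $\alpha_j$ that has rational sine and cosine and is within $\mu/(10N+10)$ of $j\mu/(N+1)$. The double angle formulae compute

$$\Pi_j=\prod_i\sin^2\big(2^{k-1}(\theta_i-\alpha_j)\big).$$

Each coordinate is within $\mu/(4N+4)$ of a cell boundary for at most one grid. Hence $\max_j\Pi_j\ge\pi_0:=(2N+2)^{-2N}$. Call grid $j$ *usable* at $\theta$ if $\Pi_j\ge\pi_0/2$.

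The cell of grid $j$ containing $\theta$ is determined by the signs of $\sin(2^l(\theta_i-\alpha_j))$ for $0\le l<k$. If the grid is usable, these numbers have modulus at least $2^{-k}\sqrt{\pi_0/2}$.

The map $s\mapsto(3s-s^3)/2$ preserves $[-1,1]$, expands near 0, and converges quadratically to $\pm1$. Polynomially many iterations therefore give the signs with any prescribed small error in value and gradient. We convert them to bits and simulate Boolean gates by $1-bb'$. Values stay in $[0,1]$, and errors at most double at each gate.

In this way we compute, to sufficient accuracy, the coefficients of

$$G(\bar\theta)+\sum_i\partial_iG(\bar\theta)\sin(\theta_i-\bar\theta_i)$$

as an affine function of $p$ and $q$, where $\bar\theta$ is the centre of the cell. Let $Y_j$ be the resulting value. Where grid $j$ is usable,

$$|Y_j-G|\le CN^2B\mu^2,\qquad \|\nabla(Y_j-G)\|\le CN^2B\mu .$$

Everywhere, both quantities are at most $2^{K_0}$, with $K_0$ polynomial in $k$ and the input length.

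Put $K=K_0+2k$ and $w_j=\Pi_j^K/\sum_l\Pi_l^K$. Then $\|\nabla w_j\|\le CKN^2/(\mu\pi_0)$. Where grid $j$ is not usable, $w_j\le2^{-K}$ and the gradient bound gains a factor $2^{1-K}$. It follows that

$$\Big\|\sum_jw_jY_j-G\Big\|_{C^1}\le CKN^5B\mu/\pi_0 .$$

As $K$ grows polynomially in $k$, a polynomially bounded $k$ makes this as small as required.

It remains to divide by $s=\sum_l\Pi_l^K/(N+1)$, which lies between a small number and 1. We use

$$\prod_{l<M}\big(1+(1-s)^{2^l}\big)=\frac{1-(1-s)^{2^M}}{s}.$$

For a polynomially bounded $M$ the resulting $C^1$ error is negligible, and all intermediate values are moderate. *q.e.d.*

The circuit is *stable* in the following sense. Suppose that its inputs and gates are perturbed by functions of $x$ with $C^1$ norm at most a sufficiently small $\tau$. Then its output changes in $C^1$ by at most a moderate multiple of $\tau$. This follows by induction, since each gate multiplies the errors by a moderate factor.

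We now give each gate its own unknown, and enforce the gates by large weights in the spirit of [5].

**Lemma 3** *Let $F$ or $F-\mathrm{id}$ be tame, and let $x_0$ be a given rational point. Suppose that $\mathcal M=\{x:\|F(x)\|\le\|F(x_0)\|+3\}$ lies in a ball of moderate radius about 0. Given a small $\delta$, one can construct in polynomial time a square quadratic instance, with unknowns $X=(x,z)$, such that $X\in\mathcal L$ implies $x\in\mathcal M$. Answers (A), (B), (C) and (D) in $\mathcal L$ imply, respectively,*

$$\|F(x)\|\le\delta,\qquad \|F'(x)^TF(x)\|\le\delta,\qquad \sigma_{\min}(F'(x))\le\delta,$$

*and $x\ne x'$ with $\|F(x)-F(x')\|\le\delta\|x-x'\|$.*

**Proof** Apply Lemma 2 with an accuracy $\delta'$ much smaller than $\delta$. Express (3.1) by the equations $s_i=x_i^2$, $q_i(1+s_i)=1$ and $p_i=q_ix_i$. Together with the gates, these form a quadratic system $g(x,z)=0$ with one equation for each unknown in $z$.

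For a sufficiently small $\tau$ and $\|r\|\le\tau$, the system $g(x,z)=r$ determines $z$. The circuit output, with $x$ added if $F-\mathrm{id}$ is the tame map, is then a function $\tilde F(x,r)$. By stability, $\tilde F(\cdot,r)$ is within $2\delta'$ of $F$ in $C^1$.

Take $c=(\tilde F,Wg)$ with a moderate $W\ge(\|F(x_0)\|+2)/\tau$. Start from $x_0$, with gate values computed accurately enough that $h\le\|F(x_0)\|+2$. Every $X\in\mathcal L$ then has $\|r\|\le\tau$ and $x\in\mathcal M$.

On the product of the two balls containing $x$ and $r$, both $X$ and $\tilde F$ are Lipschitz functions of $(x,r)$ with a moderate constant $\Gamma$. In these coordinates $c=(\tilde F(x,r),Wr)$. We choose a small $\varepsilon$ last.

Answer (A) gives $\|\tilde F\|\le\varepsilon$. For (B), differentiating $h^2/2$ at fixed $r$ gives $\|(\partial_x\tilde F)^T\tilde F\|\le\varepsilon\Gamma h$. Answer (D) gives $\|r-r'\|\le2\varepsilon\Gamma\|x-x'\|$, so $x\neq x'$ and

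$$\|\tilde F(x,r)-\tilde F(x',r)\|\le4\varepsilon\Gamma^2\|x-x'\| .$$

The same argument for tangent vectors deals with (C). Replacing $\tilde F$ by $F$ proves the lemma. *q.e.d.*

Next we encode layered graphs by smooth maps. Fix two $C^2$ piecewise polynomial functions with values in $[0,1]$. The bump $\chi$ equals 1 on $[-\frac14,\frac14]$ and vanishes outside $(-\frac12,\frac12)$. The step $\psi$ is nondecreasing, and equals 0 below $\frac13$ and 1 above $\frac23$. The first two encodings place the graph in narrow valleys, an idea used in [11, 13, 12].

**Lemma 4** *Finding (A) or (B) in $\mathcal L$ is PLS-hard for square quadratic systems.*

**Proof** We define a function $\Omega(t,y)\in[0,1]$ on $\mathbb R\times\mathbb R^2$. For level $i$, write $(y',y'')=(y_1,y_2)$ if $i$ is even, and exchange the coordinates if $i$ is odd. For $t\in[2i,2i+1]$ put

$$\Omega=\sum_{u\text{ marked on level }i}\chi(y'-u)\,\chi\big(s(t)(y''-S_i(u))\big),$$

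where $s(t)$ rises from $1/(8U)$ to 1 by means of $\psi$. Put $\Omega=0$ for $t\le-1$ and $t\ge2T+2$. On the remaining unit intervals, interpolate between the end values by means of $\psi$.

Let $f=\ell(t)+H(1-\Omega)$ with $H=100T$. Here $\ell\ge1$ equals $2T+3-t$ on $[-1,2T+2]$, and is extended so that $F=(f,0,0)$ is tame. Take $x_0=(0,1,1)$, where $\Omega=1$. Then $\Omega>0$ on $\mathcal M$, so Lemma 3 applies.

Since $f\ge1$, answer (A) is impossible. Answer (B) gives a point of $\mathcal M$ with $\|\nabla f\|\le\delta$, and at this point $\partial_t\Omega\le-1/(2H)$.

On $[2i,2i+1]$ we have $|\partial_t\Omega|\le O(U^2)|\partial_{y''}\Omega|$, which excludes these intervals for small $\delta$. On $[-1,0]$ we have $\partial_t\Omega\geq0$. Hence $t\in[2i+1,2i+2]$ for some $i$, and $\Omega(2i+2,y)<\Omega(2i+1,y)$.

The integer $u$ nearest to $y'$ is then marked on level $i$. If it were not a sink, we would have $\Omega(2i+2,y)=\chi(y''-S_i(u))\ge\Omega(2i+1,y)$. So $u$ is a sink. *q.e.d.*

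**Lemma 5** *Finding (A) or (C) in $\mathcal L$ is SOPL-hard for square quadratic systems.*

**Proof** Join each marked node that is not a sink to its successor. The predecessor test makes the resulting paths disjoint. For a marked node $u$ on level $i$, let $u^-$ and $u^+$ be its neighbours on its path, with value 0 if absent. Both can be computed from the circuits.

For $t\in[i,i+1]$, define $\gamma(t)\in\mathbb R^2$ by $y'=u$ and $y''=u^-+\psi(t-i)(u^+-u^-)$, in the notation of Lemma 4. Define a weight $w(t)$ by starting from 1, multiplying by $\psi(t-i)$ if $u^-$ is absent, and multiplying by $1-\psi(t-i)$ if $u$ is a sink. These pieces join smoothly along each path.

The tubes $\|y-\gamma(t)\|_\infty<\frac12$ are disjoint. In each tube put $\Omega=w(t)\chi(y_1-\gamma_1)\chi(y_2-\gamma_2)$, and put $\Omega=0$ elsewhere. Let

$$F(t,y)=\Big(\ell(t)+H(1-\Omega),\ H\Omega\,(y-\gamma(t))\Big),\qquad H=100T,$$

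where $\ell\ge1$ equals $T+2-t$ on $[0,T+1]$ and is extended so that $F$ is tame. We may assume that the initial node is not a sink, and take $x_0=(1,\gamma(1))$ on its path.

On $\mathcal M$ we have $\|F\|\le3T$, so $\Omega\ge0.97$ and $\|y-\gamma\|<\frac14$. Near such a point,

$$F=\big(T+2-t+H(1-w),\ Hw\,(y-\gamma)\big).$$

The Jacobian is triangular, with diagonal $-1-Hw'$, $Hw$, $Hw$. Unless the piece belongs to a sink, $w'\ge0$ and the inverse Jacobian is moderate. Since $F_1\ge1$, Lemma 3 shows that every answer identifies a sink. *q.e.d.*

These maps are singular away from the graph, so they cannot be used under (1.3). We now construct a diffeomorphism of the whole space. As in the reduction to a discrete fixed point problem in [6], each stage chooses one half of an interval of levels, and certifies the upper half by exhibiting its first node. The new feature is that the recursion is carried out by smooth shears.

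Let $N=2m$ and $x=(b_1,a_1,\dots,b_m,a_m)$. Put $\rho_j=4^{-j-1}$ and $\chi_j(s)=\chi(4^js)$. Thus $\chi_j=1$ on $[-\rho_j,\rho_j]$, and $\chi_j$ vanishes outside $(-2\rho_j,2\rho_j)$. We interpolate the graph by

$$M_j(t,a)=\sum_{(i,u)\text{ marked}}\chi(t-i)\chi_j(a-u),\qquad \tilde S(t,a)=\sum_{i,u}S_i(u)\chi(t-i)\chi(a-u),$$

and let $\nu(a)=\sum_{u=1}^Uu\,\chi(a-u)$.

Reading $x$ from stage $m$ downwards, put $t_m=0$, $s_m=1$ and

$$\beta_j=\chi(b_j-1),\qquad t_j^*=t_j+2^{j-1},\qquad t_{j-1}=t_j+\beta_j2^{j-1},$$

$$s_{j-1}=(1-\beta_j)s_j+\beta_j\nu(a_j).$$

The intended meaning is that stage $j$ deals with the interval $[t_j,t_j+2^j]$, with midpoint $t_j^*$ and first node $s_j$.

We define $F(x)=(B_1,A_1,\dots,B_m,A_m)$ from stage 1 upwards by

$$
\begin{aligned}
\lambda_j&=\prod_{k>j}\big[\chi_j(b_k)+\chi_j(b_k-1)M_j(t_k^*,a_k)\big],\\
B_j&=b_j-\lambda_jM_j(t_j^*,a_j),\\
\omega_j&=\lambda_j\,\chi_j(B_j)\prod_{i<j}\chi_j(A_i)\chi_j(B_i),\\
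e_j&=\chi_j(b_j/2)\,\tilde S(t_0,s_0)+\big(1-\chi_j(b_j/2)\big)\nu(a_j),\\
A_j&=a_j-\omega_je_j .
\end{aligned}\tag{3.2}
$$

For every graph, $f=F-\mathrm{id}$ is tame, with $\|f\|_\infty\le U$ and $R=U+2$. Indeed, each sum has at most one nonzero term, the formulae have polynomial depth, and all bumps involving a coordinate or its output vanish when that coordinate has modulus at least $R$. The bounds depend only on $T$ and $U$.

**Lemma 6** *Let the graph be valid. Then every leading principal minor of $F'(x)$ equals 1, for all $x$. If $\|F(x)\|_\infty\le\rho_m$, then $t_0=T-1$ and $s_0=u_{T-1}$.*

**Proof** For $\rho\le\frac14$, we say that the stages above $j$ are *$\rho$-settled* if each $k>j$ satisfies either $|b_k|\le\rho$, or both $|b_k-1|\le\rho$ and $|a_k-u_{t_k^*}|\le\rho$. In this case each such $\beta_k$ is 0 or 1, each $t_k^*$ is an integer, and $s_j=u_{t_j}$. We prove two statements by induction on $j$.

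$(\mathrm P_j)$ If $\omega_j>0$, then $e_j=u_{t_j^*}$.

$(\mathrm Q_j)$ Suppose that the stages above $j$ are $\rho_j$-settled, and that $|A_i|,|B_i|\le\rho_j$ for $i\le j$. Then all stages are $\frac14$-settled, and $\beta_i=1$ for $i\le j$.

Statement $(\mathrm Q_0)$ is trivial. Assume $(\mathrm Q_{j-1})$, and let $\omega_j>0$. The stages above $j$ are then $2\rho_j$-settled. Also $B_j$, and $A_i,B_i$ for $i<j$, have modulus less than $2\rho_j$. We check each term of $e_j$ that has positive weight.

If $\chi_j(b_j/2)<1$, then $|b_j|>2\rho_j>|B_j|$. Hence $M_j(t_j^*,a_j)>0$, which gives $\nu(a_j)=u_{t_j^*}$.

If $\chi_j(b_j/2)>0$, then $|b_j|<4\rho_j=\rho_{j-1}$. Hence $\beta_j=0$ and $(\mathrm Q_{j-1})$ applies. It gives $t_0=t_j^*-1$ and $s_0=u_{t_0}$, so $\tilde S(t_0,s_0)=u_{t_j^*}$. This proves $(\mathrm P_j)$.

Under the hypotheses of $(\mathrm Q_j)$ we have $\lambda_j=\omega_j=1$. By $(\mathrm P_j)$, $a_j=u_{t_j^*}+A_j$. Thus $M_j(t_j^*,a_j)=1$ and $b_j=1+B_j$. So stage $j$ is also $\rho_j$-settled, with $\beta_j=1$, and $(\mathrm Q_{j-1})$ completes the proof of $(\mathrm Q_j)$. The second assertion of the lemma follows from $(\mathrm Q_m)$.

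By $(\mathrm P_j)$, we may replace $e_j$ in (3.2) by $\sum_i u_i\chi(t_j^*-i)$, which depends only on the stages above $j$. Hence $y=F(x)$ has the form

$$y_i=x_i+\phi_i(y_1,\dots,y_{i-1},x_{i+1},\dots,x_N)$$

with $C^2$ functions $\phi_i$. The map $x\mapsto(y_1,\dots,y_k,x_{k+1},\dots,x_N)$ is therefore a composition of $k$ shears. Its Jacobian determinant is 1, and this determinant is the $k$th leading principal minor of $F'(x)$. *q.e.d.*

The next lemma allows us to use Lemma 6 for graphs that are not valid. By adding unmarked nodes we may assume that $U>2m+3$.

**Lemma 7** *Given any graph and rational points $x,x'$, there is a polynomial time procedure with the following property. Either it finds a sink or two marked nodes on one level, or else $\|F(x)\|_\infty>\rho_m$ and some valid graph has a map $F^*$ with the same values and Jacobians as $F$ at $x$ and $x'$.*

**Proof** The value and Jacobian at a point depend on the graph only through the nodes nearest to $(t_0,s_0)$ and to $(t_j^*,a_j)$, $j=1,\dots,m$. Call these nodes, for both points, *examined*, together with the initial node. List the examined nodes that are marked, and their successors. Stop if the list contains a sink or two marked nodes on one level.

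Otherwise all listed nodes are marked. Let $u_t$ be the listed node on level $t$, or an unexamined node if none is listed. Mark only the nodes $u_t$, set $S_t(u_t)=u_{t+1}$, and keep all other successors. This valid graph agrees with the given one at all examined nodes, so its map $F^*$ has the required values and Jacobians.

If $\|F(x)\|_\infty\le\rho_m$, Lemma 6 shows that $(t_0,s_0)$ is a marked examined node on level $T-1$. Either it or its successor is a sink, so the procedure would have stopped. *q.e.d.*

It remains to convert $F$ into polynomials without creating singular points where the gates are violated. We do this by switching off the circuit as the violation grows, one output at a time, starting with the last. The leading minors keep the Jacobian nonsingular during this process. Widely separated diagonal scales were used in a related way by Fisher and Fuller [7].

**Lemma 8** *From any graph one can construct in polynomial time a square system $c(x,z)$ of degree seven, and a tolerance $\varepsilon$, with two properties.*

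1. *If $\|c(x,z)\|\le\varepsilon$, then $\|F(x)\|_\infty\le\rho_m$.*
2. *Let $F^*$ be the map of any valid graph with the same $T$ and $U$. Then $c^*=c+(F^*(x)-F(x),0)$ has $\sigma_{\min}((c^*)')\ge2\varepsilon$ everywhere.*

**Proof** Let $\delta$ be a sufficiently small number, depending only on $T$ and $U$. Apply Lemma 2 to $f=F-\mathrm{id}$ with accuracy $\delta/2$. For a small $\kappa$, replace (3.1) and each gate $z=\ell\ell'$ by the cubic expressions

$$(1+x_i^2+\kappa p_i^2)p_i-x_i,\qquad(1+x_i^2+\kappa q_i^2)q_i-1,$$

$$\big(1+\kappa(z^2+\ell^2+\ell'^2)\big)z-\ell\ell' .$$

Let $g(x,z)$ collect these expressions, and let $Z$ be the circuit output.

Each expression has derivative at least 1 in its own unknown. Its derivatives in $x_i$, $\ell$ and $\ell'$ are at most $1+\kappa^{-1/2}$ times as large, everywhere. Hence $(x,z)\mapsto(x,r)$, with $r=g(x,z)$, is a diffeomorphism of the whole space. Its inverse has a moderate Lipschitz constant.

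We use $(x,r)$ as coordinates. By stability, we can choose small $\kappa$ and $\tau$ so that

$$\|Z(\cdot,r)-f\|_{C^1}\le\delta\qquad\text{for }\|r\|\le\tau. \tag{3.3}$$

Indeed, for such $r$, induction along the circuit bounds the gates and their gradients independently of $\kappa$. Each gate is therefore perturbed by a moderate multiple of $\kappa+\tau$.

Put $f^*=F^*-\mathrm{id}$ and $Z^*=Z+f^*-f$. Then (3.3) holds for $Z^*$ and $f^*$. Let $\Gamma$ be a moderate global Lipschitz bound for $Z^*$, valid for every choice of $F^*$. Set

$$\Lambda=\delta^{-2},\qquad W=2\Gamma/\tau^2,\qquad \eta=\delta/(3R^3).$$

We define $c=(C,g)$, where

$$C_i=x_i+Z_i+\Lambda^iW\|g\|^2x_i+\eta x_i^3,\qquad i=1,\dots,N. \tag{3.4}$$

This system has degree seven. Replacing $Z$ by $Z^*$ gives $c^*=(C^*,r)$.

Let $d_i=\Lambda^iW\|r\|^2+3\eta x_i^2$, and let $\Theta$ be diagonal with entries $1/(1+d_i)$. Then

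$$\Theta\,\partial_xC^*=I+\Theta\,\partial_xZ^*. \tag{3.5}$$

We claim that this matrix has a moderate inverse. If $\|r\|\ge\tau$, then $\|\Theta\,\partial_xZ^*\|\le\frac12$ and the claim is immediate.

Suppose that $\|r\|\le\tau$, and consider $\det(I+\Theta (f^*)')$. If $|x_i|>R$, column $i$ of $(f^*)'$ is zero, so the determinant does not depend on $\Theta_{ii}$. If $|x_i|\le R$, then $3\eta x_i^2\le\delta$. We may therefore drop the terms $3\eta x_i^2$, changing the relevant entries of $\Theta$ by at most $\delta$.

At most one of the numbers $\Lambda^iW\|r\|^2$ lies strictly between $\delta$ and $1/\delta$. So the resulting diagonal is within $\delta$ of a vector

$$(1,\dots,1,\vartheta,0,\dots,0),\qquad 0\le\vartheta\le1 .$$

For such a diagonal, the determinant is a convex combination of two consecutive leading principal minors of $(F^*)'$, the empty minor being 1. By Lemma 6 it equals 1.

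Together with (3.3), this shows that the determinant of (3.5) differs from 1 by at most $\delta$ times a moderate number depending only on $T$ and $U$. We choose $\delta$ to make the difference at most $\frac12$. Cramer's rule then proves the claim.

Row $i$ of $\Theta\,\partial_rC^*$ has norm at most

$$\Gamma+\frac{2\Lambda^iW\|r\|\,|x_i|}{1+d_i}\le\Gamma+\sqrt{\Lambda^iW/\eta},$$

which is moderate. Thus the Jacobian of $(x,r)\mapsto(C^*,r)$ has a uniformly moderate inverse. The same is true in the original coordinates, which proves property 2 for a small $\varepsilon$.

Finally, let $\|c\|\le\varepsilon\le\min(\tau,\delta)$. Then $\|r\|\le\varepsilon$, and (3.3) and (3.4) give $|x_i|\le U+1$. It follows that

$$|F_i(x)|\le3\delta+\Lambda^NWR\,\varepsilon^2 .$$

This is at most $\rho_m$ if $\delta\le\rho_m/4$ and $\varepsilon$ is small enough. *q.e.d.*

We can now state the main results. In both theorems the coefficients, starting point and tolerance are rational and written in binary.

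**Theorem 1** *For square quadratic systems, with answers required to lie in $\mathcal L$:*

1. *finding (A) or (B) is PLS-complete;*
2. *finding (A) or (C) is complete for SOPL = PLS ∩ PPADS;*
3. *finding (A), (C) or (D) is UEOPL-complete.*

**Proof** Membership is Lemma 1, and Lemmas 4 and 5 give hardness in the first two cases.

For the third, apply Lemma 3 to the map (3.2) with $x_0=0$. The map $F^*$ of any valid graph has Jacobian determinant 1 and moderate derivatives. So we can choose a small $\delta\le\rho_m$ with $\sigma_{\min}((F^*)')\ge2\delta$ everywhere. By Hadamard's theorem, $\|F^*(x)-F^*(x')\|\ge2\delta\|x-x'\|$.

Given an answer, run the procedure of Lemma 7 on its $x$-components. If the procedure did not solve the graph problem, its conclusion would contradict Lemma 3. *q.e.d.*

**Theorem 2** *For square systems of degree at most seven, finding (A), (C) or (D) anywhere in $\mathbb R^n$ is UEOPL-complete. Finding (A) under the promise (1.3) is PromiseUEOPL-complete.*

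**Proof** Membership is Lemma 1. For hardness, take the system of Lemma 8, with any starting point. Given an answer, run the procedure of Lemma 7 on its $x$-components.

Suppose that the procedure does not solve the graph problem. Then $\|F(x)\|_\infty>\rho_m$, which excludes (A). Also, at the points of the answer, $c$ has the same values and Jacobians as a map $c^*$ with $\sigma_{\min}\ge2\varepsilon$ everywhere. This excludes (C), and by Hadamard's theorem it excludes (D). The contradiction proves the first statement.

If the graph is valid, we may take $F^*=F$. Then $c$ itself satisfies (1.3), and by Lemma 6 any answer (A) gives $u_{T-1}$ and hence $u_T$. *q.e.d.*

## 4 Discussion

The three classes reflect three kinds of trajectory. Descent paths for $h$ can merge, which gives PLS. Newton paths of a square system can be retraced for as long as the Jacobian is regular, which gives SOPL. If the map is also injective, there is only one Newton path for the given starting residual, which gives UEOPL.

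The precise form of (C) matters for this comparison. A nearly singular Jacobian is accepted even if (1.2) happens to be consistent there, and the hard systems of Lemma 4 are themselves degenerate. We make no claim about exact inconsistency of (1.2), or about systems with inequalities. Also, the filter method of [8] need not remain in $\mathcal L$. Theorem 1 classifies the goals of such methods and does not estimate the cost of any one of them.

The reductions use exponentially large coefficients and exponentially small tolerances. They are therefore consistent with iteration bounds that are polynomial in $1/\varepsilon$, the initial residual and a Lipschitz constant. Theorem 2 shows that, unless PromiseUEOPL is tractable, this dependence cannot in general be made polylogarithmic, even when the solution is unique and there is no point of local infeasibility.

Two questions remain open. For a quadratic system,

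$$c(x)-c(x')=c'\big(\tfrac12(x+x')\big)(x-x'),$$

so an answer (D) gives an answer (C) at the midpoint, possibly outside $\mathcal L$. By Lemma 1, finding (A) or (C) anywhere in $\mathbb R^n$ is therefore in UEOPL for square quadratic systems. We do not know whether it is complete. For degree seven, the same problem is UEOPL-hard and lies in SOPL, and we have not determined its exact class.
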